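\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ltlf}{\ensuremath{\mathrm{LTL}_f}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lL}{\mathsf{L}}
\newcommand{\lR}{\mathsf{R}}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\lt}{\mathsf{t}}
\newcommand{\gen}[1]{\langle #1\rangle}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{A Tight Exponential Gap between Learned Automata and Cause Automata in Fixed Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learned Automata and Cause Automata}
\institute{}
\maketitle

\begin{abstract}
In a two-phase decision process, a hidden \ltlf{} formula, the cause, determines when the dynamics change for good.
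The algorithm TCIRL of Corazza et al.\ learns a smallest deterministic finite automaton (DFA) that predicts this change, but that DFA need not belong to any \ltlf{} formula.
We determine how many states it can cost to insist that it does.
We construct one deterministic environment with two base states and, for every prime $n$, a cause on which TCIRL never uses more than $8n-2$ states.
Yet every \ltlf{} formula that predicts the same phases needs a DFA with at least $2^{(n-1)/9}$ states.
Conversely, if $h$ states suffice to predict the phases of an \ltlf{} cause, then some cause with the same phases has a DFA with at most $2^{Ch}$ states, where $C$ depends only on the number of base states.
For a fixed environment, the worst-case cost is therefore $2^{\Theta(h)}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Reinforcement learning (RL) under history-dependent dynamics requires a memory of the past, and an automaton learned from the agent's own episodes can provide one.
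Corazza et al.~\cite{tcirl} develop this idea for non-Markovian decision processes (NMDPs) with two phases.
The second phase begins when the labels seen so far satisfy a hidden formula of Linear Temporal Logic over finite traces (\ltlf), called the cause.
Their algorithm, Temporal-Causal Inference for Reinforcement Learning (TCIRL), repeatedly fits a smallest deterministic finite automaton (DFA) to markers that certify the phase.
They prove that it almost surely settles on a DFA that is right on every unterminated history the environment can produce.

This guarantee stops short of returning a cause.
The DFAs of \ltlf{} formulas are counter-free, which means that they cannot count modulo any number, while the hypotheses of TCIRL are not so restricted.
In the genetic therapy experiment of~\cite{tcirl}, the final hypothesis is the cause DFA itself.
It is natural to ask whether a learner can always achieve something similar, by a restricted search or by repairing its last hypothesis.
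The question also bears on the analysis of TCIRL, whose bound on the episode length is stated in terms of the cause DFA.

We show that the repair can cost exponentially many states, and that in a fixed environment it never costs more.
Our example is an environment that remembers one bit: a certain event can occur only after an odd number of flips.
A small DFA predicts the phase by rotating through $n$ positions at this event.
It could count modulo $n$ only by repeating a word with an even number of flips between two events, and the environment produces no such word.
A counter-free DFA has to exclude these words itself, without counting flips modulo two.
We prove that it needs $\Omega(n)$ bits to do so.

Write $h$ for the size of a smallest DFA that predicts the phases, and $\kappa$ for the size of a smallest DFA of an \ltlf{} cause that does.
The contributions are as follows:
\begin{enumerate}
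\item A deterministic environment with two base states and sound and complete markers, in which every prime $n$ gives a cause with $h\le 8n-2$ and $\kappa\ge 2^{(n-1)/9}$ (Theorem~\ref{thm:lower}).
For $n\ge 89$, no \ltlf{} formula defines the language that TCIRL learns (Corollary~\ref{cor:tcirl}).
\item A matching bound $\kappa\le 2^{Ch}$ for every two-phase NMDP with an \ltlf{} cause, where $C$ depends only on the number of base states (Theorem~\ref{thm:upper}).
\item A bound linear in $h$ for every fixed environment whose Phase~1 transition graph is itself counter-free (Proposition~\ref{prop:linear}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

We first discuss learning from the sequences that an environment can produce.
We then turn to first-order separation, the closest question in automata theory, and name the sources of our techniques.

\subsection{Learning in a Context}

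TCIRL follows JIRP~\cite{jirp}, which infers reward machines during RL.
Both identify an automaton only on attainable label sequences, and both use the freedom on the remaining sequences to save states.
The same freedom appears in testing under input restrictions~\cite{larrauri} and in learning minimal separating DFAs~\cite{laumen,moeller}.
These methods do not require counter-free automata.
Methods that learn formulas directly~\cite{neider} do so implicitly, and our lower bound applies to the DFA of any correct formula they return.
Boker et al.~\cite{boker} bound the cost of turning a counter-free automaton into a formula.
We study the preceding step of obtaining a counter-free automaton.

\subsection{First-Order Separation}

A cause separates the attainable sequences of Phase~2 from those of Phase~1 by a first-order definable language.
Henckell~\cite{henckell} showed how to compute the sets of semigroup elements that no aperiodic semigroup tells apart, called pointlike sets, and they decide whether a separator exists.
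Place and Zeitoun~\cite{place} construct a separator of quantifier rank at most $|\Sigma|\,2^{|M|^2}$ from a recognizing semigroup $M$ over an alphabet $\Sigma$.
Since $M$ can be exponentially larger than a DFA, this does not yield Theorem~\ref{thm:upper}.

We know of no earlier superpolynomial lower bound on counter-free separators when the context is a fixed automaton.
Counting pointlike sets of states cannot give one, since a fixed context leaves only polynomially many (Section~\ref{sec:tokens}).

\subsection{Proof Techniques}

The lower bound uses the counting argument for the index problem of one-way communication~\cite{kremer}.
It also uses the minimal-image argument behind the fact that strongly connected counter-free automata are synchronizing (see~\cite{trahtman}).
The new step combines them in a descent that halves a set of states for each index it gives up.
The upper bound uses the closure operation of~\cite{henckell,place} and an induction of the kind used by Krohn and Rhodes~\cite{krohn} and Wilke~\cite{wilke}.
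What we add is a way to run this induction on the environment alone, while storing only a bounded number of state sets.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{tcirl}, and keep the cause apart from the rest of it so that it can vary.

\begin{definition}[Environment]
An environment consists of finite sets $S$ of base states, $A$ of actions and $\mathsf{AP}$ of propositions, an initial distribution $\mu$, two transition kernels $P_1,P_2$, a labeling $L\colon S\times A\times S\to 2^{\mathsf{AP}}$, a Markovian reward and a discount factor.
\end{definition}

A history is a sequence $s_0,a_0,\dots,s_m$, and the labels of its transitions form its label sequence.
A \emph{cause} is an \ltlf{} formula~\cite{degiacomo} whose language is closed under extension.
An environment and a cause together define an NMDP $\cN$.

\begin{assumption}[Two Phases]
\label{asm:phases}
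There is a cause $\varphi$ such that, after a history with label sequence $u$, the next state is drawn from $P_2$ if $u\models\varphi$ and from $P_1$ otherwise.
\end{assumption}

A history and its label sequence are \emph{attainable} if the history starts in the support of $\mu$ and all its transitions have positive probability.
A state is \emph{terminal} if, under both kernels, every action stays there with empty label and reward zero.
A history is \emph{unterminated} if its last state is not terminal.

TCIRL reads the phase from two propositions $x_r,x_a$, the markers.
They are \emph{sound} if $x_r$ is emitted only in Phase~1 and $x_a$ only in Phase~2.
Completeness, as defined in~\cite{tcirl}, holds in particular if the marker of the current phase can be emitted right after every unterminated attainable history.

We write $q\cdot w$ for the state that a DFA reaches from $q$ on the word $w$.
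A DFA is \emph{successor-closed} if no transition leaves its set of accepting states.
TCIRL starts with a one-state hypothesis and explores $\varepsilon$-greedily.
It stores every episode whose markers contradict the hypothesis, and then moves to a smallest successor-closed DFA consistent with the stored markers.

\begin{definition}[Counter-Free DFA]
A DFA is counter-free if, for every state $q$ and word $w$, we have $q\cdot w^{m}=q\cdot w^{m+1}$ for all large $m$.
Equivalently, a word that permutes a set of states fixes each of them.
\end{definition}

We rely on one classical result~\cite{schutzenberger,mcnaughton,kamp,degiacomo}: a language is \ltlf-definable if and only if some counter-free DFA recognizes it, and then its minimal DFA is counter-free.

\begin{definition}[Hypothesis Size and Cause Size]
A DFA is \emph{correct} for $\cN$ if it agrees with $\varphi$ on the label sequences of all unterminated attainable histories.
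We write $h(\cN)$ for the least number of states of a correct successor-closed DFA, and $\kappa(\cN)$ for the least number of states of one that is also counter-free.
\end{definition}

Thus $\kappa(\cN)$ is the size of the smallest DFA of any cause that predicts the same phases as $\varphi$.
With sound markers, a correct DFA is consistent with all episodes, so no hypothesis of TCIRL has more than $h(\cN)$ states.

\section{Lower Bound}
\label{sec:lower}

We first define the environment and a small DFA, and check that a cause with the same phases exists.
We then show that a small counter-free DFA loses track of the bit stored by the environment.
Finally, we turn this loss into a counter.

\subsection{Environment and Hypothesis}

The environment $\cE$ has base states $0$ and $1$ and starts in $0$.
Its actions are $\lL,\lR,\lw_0,\lw_1,\lf,\#,\lt$ and \emph{probe}.
The first seven act in the same way in both phases: $\lf$ toggles the base state, $\#$ sets it to $0$, and the others keep it.
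Each of the seven emits a label of its own, which we denote by the same symbol, except that $\#$ emits the empty label when taken in state $0$.
In Phase~1, the probe keeps the base state and emits $\{x_r\}$.
In Phase~2, it toggles the base state and emits $\{x_a\}$.
The reward is arbitrary.

No state is terminal, and the markers are sound and complete for every cause.
A word over the seven labels is attainable exactly if each $\#$ comes after an odd number of letters $\lf$, counted from the previous $\#$ or from the start.

Fix a prime $n$.
The DFA $\cH_n$ has a rejecting sink $\bot$, an accepting sink $\top$, and the rejecting states
\[
(i,c,b)\quad\text{with } -n<i<n \text{ and } c,b\in\{0,1\},
\]
which we call \emph{cells}.
A cell has a position $i$, a color $c$ and a claim $b$.
The \emph{home cells} are $y_i=(i,0,0)$ for $0\le i<n$, with indices read modulo $n$, and $y_0$ is initial.
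The labels act on cells as follows:
\begin{enumerate}
\item $\lL$ lowers and $\lR$ raises the position by one. A cell that leaves the range goes to $\bot$.
\item $\lw_0$ and $\lw_1$ set the claim of a cell at position $0$ to $0$ and $1$, respectively.
\item $\lf$ sends $(0,c,c)$ to $(0,1-c,c)$, and sends $(0,c,1-c)$ to $\bot$.
\item $\lt$ sends the cells at position $0$ to $\top$.
\item $\#$ sends $(i,0,b)$ to $y_{i+1}$ if $i\ge0$, and all other cells to $\bot$.
\end{enumerate}
All remaining transitions are self-loops.
The DFA is successor-closed and has $8n-2$ states.
A cell \emph{survives} a word if the word does not lead it to a sink.

The runs from the home cells form a tape of $n$ squares that slides under a head at position $0$.
The DFA follows only one square, whereas the whole tape knows the parity of the flips.
Call a word $v$ without $\#$ \emph{perfect} if every home cell survives $v\#$.

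\begin{lemma}[Perfect Words]
\label{lem:perfect}
A perfect word contains an even number of letters $\lf$.
\end{lemma}

\begin{proof}
At every step, the $n$ runs occupy $n$ consecutive positions strictly between $-n$ and $n$, so exactly one is at position $0$.
Each $\lf$ therefore changes exactly one color.
All colors are $0$ at the start and at the end.
\qed
\end{proof}

\subsection{Existence of a Cause}

The DFA $\cH_n$ is not counter-free, because $\#$ rotates the home cells.
Since $n$ is prime, every such rotation involves all of them, and ruling out perfect words removes every counter.

\begin{lemma}[Cause]
\label{lem:cause}
There is a cause $\varphi_n$ such that $\cH_n$ is correct for the NMDP $\cN_n$ defined by $\cE$ and $\varphi_n$.
\end{lemma}

\begin{proof}
Let $Y_0$ be the set of home cells.
For a set $Y$ of cells, let $Y\cdot\sigma$ be the set of cells in its image under $\sigma$.
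Define a DFA $\cC_n$ whose states are the sinks $\bot,\top$ and the pairs $(q,Y)$ of a cell and a set of cells.
It starts in $(y_0,Y_0)$, and only $\top$ accepts.
From $(q,Y)$, a label $\sigma$ leads to $q\cdot\sigma$ if that is a sink.
Otherwise, a label $\sigma\ne\#$ leads to $(q\cdot\sigma,Y\cdot\sigma)$, and $\#$ leads to $\bot$ if $Y\cdot\#=Y_0$ and to $(q\cdot\#,Y_0)$ if not.
So $\cC_n$ simulates $\cH_n$, except that it moves to $\bot$ when a $\#$ closes a perfect segment.

We show that $\cC_n$ is counter-free.
First let $w$ contain no $\#$.
If its net shift is nonzero, no cell survives all its powers.
Otherwise, $w$ keeps each position and applies to the pair $(c,b)$ a word over $\{\lw_0,\lw_1,\lf\}$ that depends only on the position, unless the cell leaves the range or is accepted.
If this word has no $\lf$, it is idempotent.
If it is a positive power of $\lf$, no pair survives its square.
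In the remaining case its square has a factor $\lw_0\lf$ or $\lw_1\lf$, whose image contains a single pair.
Hence $w^m$ and $w^{m+1}$ act equally on $\cH_n$ for large $m$, and so also on $\cC_n$.

Now let $w$ contain $\#$, and suppose it permutes at least two states in a cycle.
Every cyclic shift of $w$ has such a cycle too, so we may assume that $w$ ends in $\#$.
The cycle then consists of states $(y_i,Y_0)$.
Each label shifts all surviving cells by the same amount modulo $n$.
Thus $w$ adds a fixed nonzero residue to $i$, and since $n$ is prime, the cycle contains every home cell.
The part of $w$ before its first $\#$ is therefore perfect, and $w$ leads to $\bot$, a contradiction.

The language of $\cC_n$ is closed under extension, so it is the language of a cause $\varphi_n$.
Along an attainable history in Phase~1, every segment closed by $\#$ has an odd number of letters $\lf$, and by Lemma~\ref{lem:perfect} it is not perfect.
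So $\cC_n$ and $\cH_n$ reach $\top$ at the same step or not at all.
\qed
\end{proof}

\subsection{Confusing a Small Counter-Free DFA}

For $z\in\{0,1\}^n$ and an index $0\le j<n$, define
\[
\mathrm{write}(z)=\lw_{z_0}\lL\,\lw_{z_1}\lL\cdots\lL\,\lw_{z_{n-1}}\lR^{n-1},
\qquad
B(z,j)=\mathrm{write}(z)\,\lL^j\,\lf\,\lR^j .
\]
We call $B(z,j)$ a \emph{block} with index $j$ and claim $z_j$.
It contains one letter $\lf$.
For $0\le i<n$ and $i\ne j$, it sends $(i,c,b)$ to $(i,c,z_i)$.
It sends $(j,c,b)$ to $(j,1-c,z_j)$ if $z_j=c$, and to $\bot$ otherwise.

A sequence of blocks is \emph{even} or \emph{odd} according to its number of blocks.
It is \emph{legal} if, for every $j$, the blocks with index $j$ have the claims $0,1,0,1,\dots$ in this order.
A \emph{loop} is a legal sequence that uses every index an even number of times.
Loops are even and closed under concatenation.
A loop sends each cell $(i,0,b)$ with $i\ge0$ to a cell $(i,0,b')$.
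Every legal sequence extends to a loop without new indices.

A block names its index only after all claims have been written, so a small DFA rarely knows whether the block was legal.
It may still keep a few indices under observation and change them adaptively.
The next proof shows that, while one index is used repeatedly, the DFA can be driven into a set of states not much larger than the set of those that observe it.
Each further index shrinks this set again.

\begin{lemma}[Confusion]
\label{lem:confusion}
Let $\cA$ be a counter-free DFA with $K<2^{(n-1)/9}$ states.
For every state $p_0$ and index $i$, there are a loop $v$ and an odd block sequence $v'$, neither of which uses the index $i$, such that $p_0\cdot v=p_0\cdot v'$.
\end{lemma}

\begin{proof}
Suppose not, and put $\lambda=\log_2K$.
All blocks in this proof have indices in $J_0=\{0,\dots,n-1\}\setminus\{i\}$.
Call a state \emph{ambiguous} if both an even and an odd block sequence lead to it from $p_0$.
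No legal sequence leads from $p_0$ to an ambiguous state.
Otherwise, we could complete it to a loop $v$ and obtain $v'$ by appending the same blocks to a sequence of the other parity.

\emph{Choice of a vector.}
Each state $p$ partitions $\{0,1\}^n$ into at most $K$ classes according to $p\cdot\mathrm{write}(z)$.
Over all states, the classes with fewer than $2^n/K^2$ elements cover fewer than $2^n$ vectors.
Fix a vector $z^*$ outside all of these classes.
Say that $p$ \emph{watches} $j$ if coordinate $j$ is constant on the class of $z^*$ at $p$.
This class has at least $2^n/K^2$ elements, so $p$ watches at most $2\lambda$ indices.
If $p$ does not watch $j$, then
\begin{equation}
\label{eq:blind}
\text{for each $b\in\{0,1\}$, some $z$ with $z_j=b$ has } p\cdot B(z,j)=p\cdot B(z^*,j).
\end{equation}

\emph{The descent.}
For $J\subseteq J_0$ and a loop $e$ with indices in $J_0\setminus J$, let $X(J,e)$ be the set of states
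\[
p_0\cdot e\,\beta_1e\,\beta_2e\cdots\beta_me,
\]
where $m\ge0$ and $\beta_1\cdots\beta_m$ is a legal sequence of blocks with indices in $J$.
This set is nonempty.
The padded sequences are legal, so it contains no ambiguous state.
We claim that for nonempty $J$ there are $j\in J$ and a loop $e'$ with indices in $(J_0\setminus J)\cup\{j\}$ such that
\begin{equation}
\label{eq:descent}
|X(J\setminus\{j\},e')|\le\frac{4\lambda}{|J|}\,|X(J,e)|.
\end{equation}

Write $X=X(J,e)$.
By averaging, choose $j\in J$ that is watched by at most $2\lambda|X|/|J|$ states of $X$.
Let $X_0\subseteq X$ consist of the states obtained from sequences $\beta_1\cdots\beta_m$ that use $j$ an even number of times.
Let $M$ be the monoid of words generated by
\[
B(z,j)\,e\,B(z',j)\,e\qquad\text{with } z_j=0 \text{ and } z'_j=1.
\]
Every word of $M$ maps $X_0$ into itself.
Choose $d\in M$ for which $D=X_0\cdot d$ is smallest, and set $e'=ed$.
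Since $d$ is a loop made of padded blocks with index $j$, we have $X(J\setminus\{j\},e')\subseteq D$.

For every $w\in M$, the word $wd$ maps $D$ into $D$, and it does so injectively because $|X_0\cdot dwd|\ge|D|$.
As $\cA$ is counter-free, it follows that $p\cdot wd=p$ for all $p\in D$.
For $p\in D$, define the subsets of $X$
\[
O_p=p\cdot M,\qquad O'_p=\{q\cdot B(z,j)\,e : q\in O_p,\ z_j=0\}.
\]
The sets $O_p$ are pairwise disjoint, because $d$ maps $O_p$ to $p$.
The sets $O'_p$ are pairwise disjoint, because any fixed word $B(z',j)\,e$ with $z'_j=1$ maps $O'_p$ into $O_p$.

Suppose that no state of $O_p\cup O'_p$ watches $j$.
By~\eqref{eq:blind}, the odd sequence $u=B(z^*,j)\,e$ then maps $O_p$ into $O'_p$ and $O'_p$ into $O_p$.
So $p\cdot u^m$ lies in $X$ for all $m$.
For large $m$ it equals $p\cdot u^{m+1}$ and is ambiguous, which is impossible.
Hence each set $O_p\cup O'_p$ contains a state that watches $j$.
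A state lies in at most two of these sets, so $|D|\le4\lambda|X|/|J|$.
This proves~\eqref{eq:descent}.

Start with $J=J_0$ and the empty loop, and apply~\eqref{eq:descent} $\lfloor\lambda\rfloor+1$ times.
Before each application $|J|\ge n-1-\lambda>8\lambda$, so each one at least halves the set.
The final set has at most $K\,2^{-\lfloor\lambda\rfloor-1}<1$ elements, although it is nonempty.
\qed
\end{proof}

\subsection{Bound on the Cause Size}

Concatenation gives one loop that confuses all states.
After this loop the label $\#$ is impossible, but the DFA cannot tell and has to rotate.

\begin{theorem}[Exponential Gap]
\label{thm:lower}
For every prime $n$, the NMDP $\cN_n$ over the two-state environment $\cE$ satisfies
\[
h(\cN_n)\le 8n-2\qquad\text{and}\qquad\kappa(\cN_n)\ge2^{(n-1)/9}.
\]
The lower bound holds for all correct counter-free DFAs, successor-closed or not.
\end{theorem}

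\begin{proof}
Lemma~\ref{lem:cause} gives the first bound.
Suppose that a correct counter-free DFA $\cA$ has fewer than $2^{(n-1)/9}$ states.
Say that a state $p$ \emph{carries} $i$ if some attainable word over the seven labels, either empty or ending in $\#$, leads $\cA$ to $p$ and $\cH_n$ to $y_i$.
A state carries at most one index.
Indeed, the continuation $\lL^i\lt$ is always attainable, and $\cH_n$ accepts it from $y_i$ and from no other home cell.

We build a loop $W$ by going through all pairs $(p,i)$ of a state and an index.
If $W_1$ is the loop built so far, we apply Lemma~\ref{lem:confusion} to $p\cdot W_1$ and $i$ and append the loop $v$ it provides.
In the end, each pair $(p,i)$ has a factorization $W=W_1vW_2$ into loops and an odd sequence $v'$ without the index $i$ such that
\[
p\cdot W=p\cdot W',\qquad\text{where } W'=W_1v'W_2.
\]
The word $W'$ has an odd number of letters $\lf$, so $W'\#$ can follow any word that witnesses that $p$ carries $i$.
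It leads $\cH_n$ from $y_i$ to $y_{i+1}$.
Hence, if $p$ carries $i$, then $p\cdot W\#$ carries $i+1$ modulo $n$.

The initial state carries $0$, so the state reached on $(W\#)^m$ carries $m$ modulo $n$.
The states reached on $(W\#)^m$ and $(W\#)^{m+1}$ are therefore different for every $m$, and $\cA$ is not counter-free.
\qed
\end{proof}

\begin{corollary}[TCIRL Does Not Return a Cause]
\label{cor:tcirl}
Run TCIRL indefinitely on $\cN_n$, with exploration rate bounded away from zero and episode limit at least $2(8n-2)^2$.
Almost surely it settles on a correct DFA with at most $8n-2$ states.
For every prime $n\ge89$, the language of this DFA is not \ltlf-definable.
\end{corollary}

\begin{proof}
For convergence we follow~\cite{tcirl}, with $\cH_n$ in place of the cause DFA.
All hypotheses have at most $8n-2$ states, and a refuted one never returns, so the hypothesis changes finitely often.
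Take an incorrect hypothesis and a shortest attainable history that it misclassifies.
The base state and the state of $\cH_n$ determine the possible transitions, so no triple of these two states and the hypothesis state repeats along this history.
The history followed by a probe thus fits into an episode and refutes the hypothesis.
Every episode begins this way with conditional probability bounded away from zero, so almost surely no incorrect hypothesis is final.

If the final language were \ltlf-definable, its minimal DFA would be correct and counter-free.
Theorem~\ref{thm:lower} excludes this, since $8n-2<2^{(n-1)/9}$ for $n\ge89$.
\qed
\end{proof}

\paragraph{Connection to the episode bound.}
Proposition~1 of~\cite{tcirl} gives a sufficient episode limit of $|S|$ times the squared size of the cause DFA.
On $\cN_n$ this is exponential in $n$ for every choice of cause formula, although a quadratic limit suffices.

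\section{Upper Bound}
\label{sec:upper}

We now fix any NMDP $\cN$ that satisfies Assumption~\ref{asm:phases} and write $h=h(\cN)$.
We first describe label sequences by relations on at most $|S|h$ objects.
We then over-approximate products of these relations with a counter-free machine, and read off a small DFA.
Markers play no role here.

\subsection{Tokens}
\label{sec:tokens}

The \emph{Phase~1 graph} has an edge labeled $L(s,a,s')$ from $s$ to $s'$ whenever both states are non-terminal and $P_1(s'\mid s,a)>0$.
Its start vertices are the non-terminal states in the support of $\mu$, and we keep only the vertices reachable from them.
We assume there is a start vertex, as otherwise $\kappa(\cN)=1$.
A word is \emph{feasible} if it labels a path from a start vertex.

\begin{lemma}[Feasible Words]
\label{lem:feasible}
A successor-closed DFA is correct if and only if it agrees with $\varphi$ on all feasible words.
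\end{lemma}

\begin{proof}
The feasible words and the label sequences of unterminated attainable histories both form prefix-closed sets.
Among the words with no proper prefix satisfying $\varphi$, the two sets coincide, since $P_1$ governs every step of such a word.
Every other word of either set extends a common word that satisfies $\varphi$.
So both conditions amount to agreement on the common words.
\qed
\end{proof}

Let $F_s$ be the set of words that label a path from the vertex $s$.
If $u$ labels a path from a start vertex to $s$, we call
\[
\tau(u,s)=\bigl(s,\{v\in F_s: uv\models\varphi\}\bigr)
\]
a \emph{token over} $s$.
It is \emph{accepting} if its second component contains the empty word.
Let $Z$ be the set of tokens, and let $I\subseteq Z$ contain those with $u$ empty.
By Lemma~\ref{lem:feasible}, $\tau(u,s)$ is determined by $s$ and the state that a correct successor-closed DFA reaches on $u$.
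Hence at most $h$ tokens lie over each vertex.

For a label $\sigma$, the relation $[\sigma]$ on $Z$ links $(s,\Lambda)$ to $(s',\{v\in F_{s'}:\sigma v\in\Lambda\})$ for every edge from $s$ to $s'$ labeled $\sigma$.
That is, it links $\tau(u,s)$ to $\tau(u\sigma,s')$.
Relations compose from left to right and act on tokens and sets from the right, and $[u]$ is the product of the relations of the labels of $u$.

For a relation $x$ on a finite set, let $x^\sharp$ consist of the pairs that lie in infinitely many powers of $x$.
It is the union of all sufficiently high powers.
In particular, it contains the idempotent power of $x$, and $x^\sharp x=x^\sharp$.
We write $\gen{\Gamma}$ for the closure of a set $\Gamma$ of relations under products and $\sharp$.
Each element of $\gen{\Gamma}$ is a union of products of elements of $\Gamma$.

Let $T$ be the closure of the relations $[\sigma]$, and let $T^1$ be $T$ together with the identity $1$.
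The \emph{projection} $\pi(x)$ links $s$ to $s'$ if $x$ links some token over $s$ to some token over $s'$.
The next lemma is the only place that uses the \ltlf-definability of $\varphi$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
The projection respects products and $\sharp$ on $T^1$, and all $x,y\in T^1$ have the following properties.
\begin{enumerate}
\item If $\tau$ lies over $s$ and $(s,s')\in\pi(x)$, then $\tau x$ has exactly one token over $s'$.
\item If $x\subseteq y$ and $\pi(x)=\pi(y)$, then $x=y$.
\item The tokens of $Ix$ are all accepting or all non-accepting.
\end{enumerate}
\end{lemma}

\begin{proof}
The existence part of the first item holds for $1$ and for each $[\sigma]$, and it is preserved by products and unions.
On relations with this property, $\pi$ respects products and unions, and hence $\sharp$.

Let $\cC$ be the minimal DFA of $\varphi$, which is counter-free.
For each $x\in T^1$ there is a map $g_x$ on its states such that every pair of $x$ lies in $[v]$ for some word $v$ that acts as $g_x$.
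This is clear for $1$ and $[\sigma]$, and it passes to products.
For $x^\sharp$ we take the common value of all high powers of $g_x$.

Two tokens of $\tau(u,s)\,x$ therefore have the form $\tau(uv,s')$ and $\tau(uv',s'')$, where $uv$ and $uv'$ lead $\cC$ to the same state.
They agree on acceptance, and they are equal if $s'=s''$.
The same argument, with $u$ empty, applies to two tokens of $Ix$.
This proves the first and third items, and the second follows from the first.
\qed
\end{proof}

By the third item, it is enough to track some $Ix$ with $x\in T^1$ and $x\supseteq[u]$.
The proof shows that each such set has at most one token per vertex, so there are at most $(h+1)^{|S|}$ of them.
The exponential cost in Theorem~\ref{thm:lower} is thus the cost of choosing among polynomially many sets without creating a counter.

\subsection{Evaluators}

Storing a relation can take order $h\log h$ bits.
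Our machine therefore sees a relation $R\in T^1$ only through its \emph{shadow} $(\pi(R),ZR,IR)$.
The shadow of $Rx$ is determined by $x$ and the shadow of $R$.

\begin{definition}[Evaluator]
\label{def:evaluator}
Let $\Gamma$ be a nonempty set of relations on the vertices.
An evaluator for $\Gamma$ reads letters $x\in T$ with $\pi(x)\in\Gamma$.
Its configuration consists of a control state and registers $R_0,\dots,R_k\in T^1$.
All registers start at $1$, and $R_0$ never changes.
On a letter $x$, it sees only its control state and the shadows of all $R_i$ and $R_ix$.
From these it selects the next control state and, simultaneously for all $i\ge1$, an assignment $R_i:=R_jt$ or $R_i:=R_jxt$ with $t\in T^1$.
We require two properties.
\begin{enumerate}
\item \text{Soundness:} after letters $x_1,\dots,x_m$ with $m\ge1$, the output $R_1$ contains $x_1\cdots x_m$, and $\pi(R_1)\in\gen{\Gamma}$.
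\item \text{Stability:} for all input words $\alpha$ and $w$, the configuration after $\alpha w^m$ is the same for all large $m$.
\end{enumerate}
\end{definition}

We call an evaluator \emph{bounded} if its numbers of registers and control states are bounded in terms of $\Gamma$ alone.
Call $\Gamma$ \emph{cancellative} if there is an $\ell\ge1$ such that right multiplication by each element of $\Gamma$ is injective on the set $G$ of products of at least $\ell$ elements of $\Gamma$.
In this case an enlargement of the output is never undone, so only finitely many are needed.
Shadows do not show whether an enlargement is sound at once, but they can certify that it will be sound $\ell$ letters later.

\begin{lemma}[Cancellative Case]
\label{lem:cancellative}
Every cancellative $\Gamma$ has a bounded evaluator.
\end{lemma}

\begin{proof}
Let $e\in G$ be idempotent.
For $g\in G$, cancelling $e$ in $gee=ge$ gives $ge=g$.
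So $e$ is a right identity for $G$ and for unions of its elements.
If $e$ is the idempotent power of $g$, then also $eg=g$.
Call a vertex $r$ \emph{$e$-recurrent} if $(r,r)\in e$.
For every $(s,s')\in e$ there is an $e$-recurrent $r$ with $(s,r),(r,s')\in e$, because $e=e^{|S|+2}$ and a path of this length repeats an interior vertex.

Say that $t\in T$ is \emph{admissible} for $(R,e)$ if
\begin{enumerate}
\item[(a)] $\pi(t)\in\gen{\Gamma}$,
\item[(b)] $(\rho,\rho)\in t$ for every token $\rho\in ZR$ over an $e$-recurrent vertex, and
\item[(c)] $\pi(R)\pi(t)\supsetneq\pi(R)$.
\end{enumerate}
These conditions involve only the shadow of $R$.
For each shadow and each $e$, fix an admissible $t_e(R)$ if there is one.

We define the outputs $U_0=1,U_1,U_2,\dots$ on the letters $x_1,x_2,\dots$ as follows.
For $m\ge2\ell$, let $y=x_{m-\ell+1}\cdots x_m$, and let $e$ be the idempotent power of $\pi(y)$.
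Step $m$ is a \emph{jump} if none of the preceding $\ell-1$ steps is a jump and $t_e(U_{m-\ell})$ exists.
Put
\[
U_m=\begin{cases}
U_{m-\ell}\;t_e(U_{m-\ell})\;y&\text{at a jump,}\\
U_{m-1}x_m&\text{at every other step.}
\end{cases}
\]
Besides $U_m$, the registers hold $U_{m-j}\,t_e(U_{m-j})\,x_{m-j+1}\cdots x_m$ for all $0\le j<\ell$ and all idempotents $e\in G$.
Such a register holds $1$ if $m-j<\ell$ or if the expression is undefined.
The control state records which registers are in use, the last $\ell$ projections, which of the last $\ell$ steps were jumps, and $\min(m,2\ell)$.
This machine is bounded and has the format of Definition~\ref{def:evaluator}.
For $m\ge1$ we have $\pi(U_m)\in\gen{\Gamma}$, and for $m\ge\ell$ this projection is a union of elements of $G$.

\emph{Soundness.}
At a jump, write $U=U_{m-\ell}$, $t=t_e(U)$ and $g=\pi(y)$.
It suffices to prove $Uy\subseteq Uty$.
Let $\tau$ lie over $s$ and $\tau'\in\tau Uy$ over $s'$.
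Then $(s,s')\in\pi(U)g=\pi(U)eg$.
So some $e$-recurrent $r$ satisfies $(s,r)\in\pi(U)e=\pi(U)$ and $(r,s')\in eg=g$.
By Lemma~\ref{lem:rigid}, $\tau U$ has a token $\rho$ over $r$, and $\rho y$ has a token over $s'$.
The latter lies in $\tau Uy$, so it is $\tau'$.
Condition~(b) gives $(\rho,\rho)\in t$, and hence $\tau'\in\tau Uty$.

\emph{Stability.}
Count the elements of $G$ contained in $\pi(U_m)$, for $m\ge\ell$.
By injectivity, right multiplication by an element of $\Gamma$ does not lower this count.
An admissible $t$ raises it, because both sides of~(c) are unions of elements of $G$.
So the count rises from each jump to the next, and there are only finitely many jumps.

Consider the input $\alpha www\cdots$ with $w$ nonempty.
Let $x$ be the product of the letters of $w$, and let $f=x^j$ be idempotent with $j\ge\ell$.
After the last jump, each copy of $w$ multiplies the output by $x$.
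So the output $U$ at the end of any sufficiently late copy satisfies $Uf=U$.
Let $g$ be the projection of the product of the next $\ell$ letters, and $e$ its idempotent power.
The product $\pi(f)$ begins with $g$, so $e\pi(f)=\pi(f)$.
It is an idempotent of $G$, so also $e\pi(f)=e$.
Thus $e=\pi(f)$.

Let $\rho\in\tau U$ lie over an $e$-recurrent vertex $r$.
Then $\rho f$ has a token over $r$, which lies in $\tau Uf=\tau U$ and therefore equals $\rho$.
Since $f\subseteq x^\sharp$, the relation $x^\sharp$ satisfies (a) and~(b) for $(U,e)$.
No jump occurs $\ell$ steps later, so it violates~(c).
But $Ux^\sharp\supseteq Uf=U$, so the two have equal projections, and Lemma~\ref{lem:rigid} gives $Ux^\sharp=U$.
Consequently $Ux=Ux^\sharp x=U$.
The outputs thus eventually have period $|w|$.
So do the configurations, which from some step on depend only on the last $\ell$ outputs and letters.
\qed
\end{proof}

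In general we cut the input at the letters with one particular projection, evaluate the pieces, and pass their values to a second evaluator.
The induction involves only projections, so its depth does not depend on $h$.

\begin{lemma}[General Case]
\label{lem:general}
Every nonempty $\Gamma$ has a bounded evaluator.
\end{lemma}

\begin{proof}
We use induction on $(|\gen{\Gamma}|,|\Gamma|)$ in lexicographic order.
A singleton is cancellative, because the high powers of a relation form a group.
So let $|\Gamma|\ge2$.
For $c\in\Gamma$, put $V_c=\{c\}\cup\gen{\Gamma}c$.
This set is closed under products, and under $\sharp$ because $g^\sharp=g^\sharp g$.

Suppose that $V_c=\gen{\Gamma}$ for all $c\in\Gamma$.
For distinct $c,c'\in\Gamma$ we get $c'\in\gen{\Gamma}c$ and $c\in\gen{\Gamma}c'\subseteq\gen{\Gamma}c$.
Hence $\gen{\Gamma}c=\gen{\Gamma}$, and right multiplication by $c$ is a bijection of this finite set.
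So $\Gamma$ is cancellative with $\ell=1$, and Lemma~\ref{lem:cancellative} applies.

Otherwise, fix $c$ with $V_c\ne\gen{\Gamma}$.
By induction there are an outer evaluator for $V_c$, with registers $R_i$, and an inner evaluator for $\Gamma\setminus\{c\}$, with registers $R'_j$.
We give a letter $x$ with $\pi(x)\ne c$ to the inner evaluator.
If $\pi(x)=c$, we give the letter $R'_1x$, whose projection lies in $V_c$, to the outer evaluator and restart the inner one.
The output $R_1R'_1$ is sound.

To meet the required format, we keep both control states and one register for each product $R_iR'_j$.
These include all $R_i$ and all $R'_j$.
The inner evaluator can then see the shadows it needs, and multiplying its assignments by $R_i$ on the left gives assignments for the products.
The outer evaluator needs the shadows of $R_i$ and $(R_iR'_1)x$, which are visible too.
Its assignments have the form $R_it$ or $(R_iR'_1)xt$, and after the restart each product equals its outer factor.
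The combined evaluator is therefore well defined and bounded.

It remains to check stability on $\alpha w^m$.
If $w$ has no letter with projection $c$, the outer configuration is fixed and the inner one stabilizes.
If $w$ has such a letter, the inner configuration is the same after every copy of $w$.
Every copy after the first then gives the same word to the outer evaluator, whose configuration stabilizes.
\qed
\end{proof}

\subsection{Size Guarantees}

\begin{theorem}[Matching Upper Bound]
\label{thm:upper}
For every number of base states there is a constant $C$ such that every NMDP $\cN$ with that many base states that satisfies Assumption~\ref{asm:phases} has
\[
\kappa(\cN)\le2^{C\,h(\cN)}.
\]
\end{theorem}

\begin{proof}
Take a bounded evaluator for $\Gamma=\{\pi([\sigma]):\sigma\in2^{\mathsf{AP}}\}$, and give it the letter $[\sigma]$ on the label $\sigma$.
The control state and the shadows of the registers determine their own next values.
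Their reachable values thus form a DFA, which is counter-free by stability.
There are at most $2^{|S|^2+2|S|h}$ shadows, and only finitely many sets $\Gamma$ for a given $|S|$.
So this DFA has at most $2^{Ch}$ states, with $C$ depending only on $|S|$.

Let a state accept if $IR_1$ contains an accepting token.
For a feasible word $u$, the set $I[u]$ is nonempty, and its tokens are accepting exactly if $u\models\varphi$.
By soundness it is contained in $IR_1$.
The third item of Lemma~\ref{lem:rigid} now shows that the DFA agrees with $\varphi$ on $u$.

Finally, merge all accepting states into one accepting sink.
This creates no counter.
It also preserves agreement on the feasible words, which are prefix-closed, because $\varphi$ is closed under extension.
The resulting DFA is successor-closed, and it is correct by Lemma~\ref{lem:feasible}.
\qed
\end{proof}

By Bertrand's postulate and Theorems~\ref{thm:lower} and~\ref{thm:upper}, the largest value of $\kappa(\cN)$ over the NMDPs with environment $\cE$ and $h(\cN)\le h$ is $2^{\Theta(h)}$, and no fixed environment has a larger order in the exponent.

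Some counter in the environment is necessary for this gap.
Call the Phase~1 graph \emph{counter-free} if, for every word $u$, all high powers of $\pi([u])$ are equal.
This holds, for example, when each label determines the base state it leads to.

\begin{proposition}[Counter-Free Environments]
\label{prop:linear}
Under Assumption~\ref{asm:phases}, if the Phase~1 graph is counter-free, then $\kappa(\cN)\le2^{|S|}\,h(\cN)$.
\end{proposition}

\begin{proof}
For large $m$, the relation $[u]^m$ is contained in $[u]^\sharp$ and has the same projection, so the two are equal by Lemma~\ref{lem:rigid}.
The DFA whose states are the sets $I[u]$ is therefore counter-free.
Each $I[u]$ is determined by the set of vertices that $u$ reaches and the state that a smallest correct successor-closed DFA reaches on $u$.
Define acceptance and merge the accepting states as in Theorem~\ref{thm:upper}.
\qed
\end{proof}

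\section{Conclusion}
\label{sec:conclusion}

The recovery theorem for TCIRL cannot be strengthened to return the DFA of a cause while keeping the hypothesis polynomial in its present size.
An exponential increase is forced already with two base states, deterministic dynamics and a phase that can be probed at any time, and it applies to every learner.
For a fixed number of base states, a single exponential with a linear exponent always suffices.

\paragraph{Limitations and future work.}
The two bounds match only up to the constant in the exponent, and our constant $C$ grows very quickly with $|S|$.
We count automaton states, not formula symbols.
The example concerns describing the cause and does not show that optimal control needs a large memory.
It remains open to determine the joint dependence on $|S|$ and $h$, and to characterize the environments in which the cost is polynomial.

\end{document}
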